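# Optimal Classical Shadows from a Fixed Auxiliary State

Claude

*Autonomous unpublished manuscript*

**Abstract.** State-based classical shadows (Brakerski, Magrafta and Solomon, 2025) record an unknown $n$-qubit state by measuring it in the Bell basis against a random auxiliary state. Their guarantees require the auxiliary state to be sampled from an approximate or pseudorandom state $3$-design. They asked whether closeness to a design is needed at all.

We show that the design can be replaced by an explicit list of *constantly many* states, or equivalently by one fixed state on $n+O(1)$ qubits. The states can be prepared in logarithmic depth, and no computational assumption is made. Every traceless observable $O$ has an estimator that is bounded by $10\|O\|_2$ and has bias at most $2^{-n/10}\|O\|_2$ on every input. This matches the sample complexity of random Clifford shadows down to exponentially small error.

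The estimator depends nonlinearly on the observable. This is necessary, since linear snapshots require $\Omega(2^n)$ auxiliary states. We also prove that bounded estimators over a constant-size list must have bias $2^{-O(n)}$. Schemes that apply a unitary to the input and measure it need exponentially many unitaries for the same guarantee.

## 1 Introduction

Huang, Kueng and Preskill [HKP20] showed how to turn copies of an unknown state $\rho$ into classical records from which observables can be predicted afterwards. Each copy is rotated by a random Clifford unitary and measured. Any $M$ observables with $\mathrm{Tr}(O^2)\le B$ can then be estimated to error $\gamma$ from $O(B\gamma^{-2}\log M)$ copies. In the worst case this is optimal among single-copy measurements that are fixed in advance. Later work made the random unitary cheaper, notably through approximate designs of logarithmic depth [SHH25].

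Brakerski, Magrafta and Solomon [BMS25] moved the randomness into an auxiliary state. The state $\zeta$ is prepared offline, and the only operation that touches the input is a Bell measurement of $\rho\otimes\zeta$. They compare $\zeta$ to a magic state, which can be manufactured and purified ahead of time. However, a magic-state factory produces the same state in every run, whereas their analysis needs a fresh sample from an approximate or pseudorandom $3$-design. They leave open whether a milder property of the ensemble would do. The strongest form of this question is whether a fixed state can serve for all inputs and all observables.

Subsequent work suggests a negative answer. Yang, Chen and Zhu [YCZ26] proved that the standard estimator has optimal worst-case variance only if the measurement has $\Omega(8^n)$ outcomes. A Bell measurement has $4^n$ outcomes, so this calls for $\Omega(2^n)$ auxiliary states. Wang and Zhu [WZ26] studied a Bell measurement against one fixed state. Its variance is dimension-free on average over Haar random inputs, but loses a factor of order $2^n$ in the worst case.

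Two positive results come close to the question. A few sampled circuits can be reused many times [HW23], but the guarantee holds for a given observable with high probability over the sample. It does not provide one list that works for all observables. Aubrun and Lancien [AL16] showed that a random measurement with $O(4^n)$ outcomes distinguishes all pairs of states about as well as a Haar random basis does. That measurement is made of exponentially many independent random vectors. It is not a Bell measurement, and it comes with no efficient implementation.

### 1.1 Our Results: Shadows from a Fixed State

We construct $K=O(1)$ explicit $n$-qubit states. Bell measurements against them predict any $M$ observables with $\mathrm{Tr}(O^2)\le B$ from $O(B\gamma^{-2}\log M)$ copies, for every $\gamma\ge 2^{-n/10}\sqrt B$ (Theorem 3.1 and Corollary 3.2). The list depends only on $n$. Storing its index in $O(1)$ extra qubits gives a single auxiliary state, and then the same circuit is run on every copy. The online part is still the constant-depth Bell measurement of [BMS25].

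The lower bound of [YCZ26] does not apply, because we do not form a snapshot matrix $\hat\rho$ and output $\mathrm{Tr}(O\hat\rho)$. We choose a separate function of the outcome for each observable, and we allow an exponentially small bias. Theorem 3.3 shows that our guarantee requires both changes. It also shows that no constant-size list of unitaries can replace our states. In this respect, state-based shadows are exponentially more economical than unitary-based ones.

**From estimation to distinguishing.** By convex duality, it suffices to show that the measurement detects every Hermitian matrix $\Delta$ whose rank is not too large. Detection means that the signed outcome distribution of $\Delta$ has $\ell_1$ norm $\Omega(\|\Delta\|_2)$. Such inequalities are known for $4$-designs by the fourth moment method [AE07, MWW09]. The passage to bounded coefficients is the one behind Kashin representations [LV10]. Optimizing the post-processing of shadows is studied in [CMD26].

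**A sparse auxiliary state.** Our basic state is supported on about $2^{n/4}$ strings, which lie on an algebraic curve. The two halves $x,z$ of the Bell outcome play different roles. The string $x$ translates the curve, and so selects a small principal submatrix of $\Delta$. The string $z$ multiplies the rows and columns of this submatrix by signs that are independent enough for a fourth moment bound. The measurement therefore sees the Hilbert–Schmidt norm of the submatrix.

The curve also generates an expander. Hence the submatrix is a faithful sample of $\Delta$, provided that $\Delta$ is spread over almost all coordinates. Expanders are used to sample coherences in a similar way in phase retrieval [ABFM14].

**Spreading with constantly many Clifford circuits.** A Clifford unitary permutes the Pauli operators. Applying it to the auxiliary state thus has the same effect as changing the basis of the input. It remains to find constantly many Clifford bases, most of which spread any given $\Delta$.

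Mutually unbiased bases guarantee only half of the maximal entropy [BW07], which is too little here. We follow the recursion of Indyk [Ind07] and of Fawzi, Hayden and Sen [FHS13], replacing their extractor by a linear condenser with a constant seed. Linear condensers with constantly many outputs were obtained by Li and Zhong [LZ24] from dimension expanders and the polynomial Freiman–Ruzsa theorem; see also [Li26]. We need entropy rate close to $1$, and we give a direct proof from monotone expanders [BY13]. The proof combines an entropic version of the leading-coordinate argument of [DS11] with the entropy gain that underlies polar codes [Ari09].

**Limitations and future directions.** The constant in the sample complexity is moderate. The constant $K$, and the size $n$ from which the theorem applies, are enormous. Our estimator is computed in time $2^{O(n)}$, and we do not give faster post-processing for structured observables. We do not know whether one state on exactly $n$ qubits suffices. The best exponent of the bias lies between $1/10$ and $1/2$, and we leave it open.

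## 2 Preliminaries

### 2.1 General Notation

We write $d=2^n$ and identify $\{0,1\}^n$ with $\mathbb F_2^n$. For matrices, $\|\cdot\|_p$ is the Schatten norm and $|\Delta|=\sqrt{\Delta^\dagger\Delta}$. An observable is a Hermitian matrix $O$, and $O_0=O-\mathrm{Tr}(O)I/d$ is its traceless part. Averages over finite sets and lists are uniform.

An object is *explicit* if a deterministic algorithm outputs its description in polynomial time. Circuits consist of one- and two-qubit gates with arbitrary connectivity. State preparation may use work qubits that are returned to $|0\rangle$.

### 2.2 Bell Measurements

For a unit vector $\zeta$, let $\zeta^*$ be its complex conjugate and let $|\zeta^*_{x,z}\rangle=X^xZ^z|\zeta^*\rangle$.

**Proposition 2.1** ([BMS25, Proposition 4.3]). *The Bell measurement of $\rho\otimes|\zeta\rangle\langle\zeta|$ returns $(x,z)$ with probability $\frac1d\langle\zeta^*_{x,z}|\rho|\zeta^*_{x,z}\rangle$.*

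For Hermitian $\Delta$ we define the seminorm
$$\|\Delta\|_\zeta=\frac1d\sum_{x,z}\big|\langle\zeta^*_{x,z}|\Delta|\zeta^*_{x,z}\rangle\big| .$$
Let $C$ be a Clifford unitary. Then $(C^T\zeta)^*=C^\dagger\zeta^*$, and conjugation by $C$ permutes the Pauli operators up to phases. Therefore
$$\|\Delta\|_{C^T\zeta}=\|C\Delta C^\dagger\|_\zeta. \tag{1}$$

For every $a$, there are $2^a$ mutually unbiased bases of $a$ qubits, each of which is measured by a Clifford circuit [BBRV02]. Their tensor powers are mutually unbiased as well.

### 2.3 Moments and Character Sums

If $G$ is a real polynomial of degree at most $2$ in independent uniform signs, then Bonami's lemma gives $\mathbb E G^4\le81(\mathbb EG^2)^2$ [OD14, Section 9.1]. By Hölder's inequality, any random variable that obeys this moment bound satisfies
$$\mathbb E|G|\ge\frac{(\mathbb EG^2)^{3/2}}{(\mathbb EG^4)^{1/2}}\ge\frac19\sqrt{\mathbb EG^2}. \tag{2}$$

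Let $q$ be a power of $2$, and let $\mathrm{tr}:\mathbb F_q\to\{0,1\}$ be the field trace. Weil's bound [LN97, Theorem 5.38] states that every polynomial $g$ over $\mathbb F_q$ of odd degree satisfies
$$\big|\mathbb E_t(-1)^{\mathrm{tr}(g(t))}\big|\le(\deg g-1)/\sqrt q. \tag{3}$$

### 2.4 Entropy and Monotone Expanders

We write $H$ for Shannon entropy and $h$ for the binary entropy function, both in bits. A random variable has min-entropy at least $k$ if each of its values has probability at most $2^{-k}$. We use the standard bounds
$$|h(u)-h(v)|\le h(|u-v|)\le2\sqrt{|u-v|}. \tag{4}$$
Let $u*v=u(1-v)+v(1-u)$. Since $|u*v-\frac12|=|1-2v|\,|u-\frac12|$, we have $h(u*v)\ge h(u)$. The inequality is strict when $h(u)<1$ and $h(v)>0$.

A *monotone map* on $[\ell]$ is a strictly increasing function from a subset of $[\ell]$ into $[\ell]$. Compositions and inverses of monotone maps are monotone.

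**Theorem 2.2** (Bourgain and Yehudayoff [BY13]). *There are constants $c_0>0$ and $D_0$ with the following property. For every sufficiently large $\ell$, there is an explicit family $\Psi_0$ of at most $D_0$ monotone maps on $[\ell]$ such that $|\bigcup_{\psi\in\Psi_0}\psi(A)|\ge(1+c_0)|A|$ whenever $|A|\le\ell/2$.*

## 3 Fixed-State Classical Shadows

Let $n\ge12$, $k=\lfloor n/4\rfloor$ and $q=2^k$. Identify $\mathbb F_q$ with $\mathbb F_2^k$ linearly. For $t\in\mathbb F_q$ put
$$c(t)=\big(t,\ t^3,\ t^5,\ t^7,\ [t^9]\big)\in\mathbb F_2^n,\qquad \omega_t=i^{\,\mathrm{tr}(t^{11})},$$
where $[t^9]$ denotes the first $n-4k$ bits of $t^9$. The *curve state* is
$$|\xi\rangle=\frac1{\sqrt q}\sum_{t\in\mathbb F_q}\omega_t\,|c(t)\rangle .$$
The phases let the measurement see imaginary parts, which a real auxiliary state would miss [BMS25].

Let $C_1,\dots,C_K$ be the Clifford circuits of Proposition 4.2 below, with $\epsilon=10^{-4}$. Our auxiliary states are
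$$|\zeta_j\rangle=C_j^T|\xi\rangle,\qquad j\in[K].$$

> **A single experiment.**
> 1. Offline, prepare $|\Xi\rangle=K^{-1/2}\sum_j|j\rangle|\zeta_j\rangle$ on $n+\lceil\log_2K\rceil$ qubits.
> 2. Measure the first register to obtain $j$.
> 3. Measure the input $\rho$ and the second register in the Bell basis to obtain $x,z$.
> 4. Record $(j,x,z)$.

This is the experiment of [BMS25] for the uniform distribution on $\zeta_1,\dots,\zeta_K$. It can also be run as a single Bell measurement against $\Xi$, after padding the input with $\lceil\log_2K\rceil$ qubits in the state $|0\rangle$.

An *estimator* for $O$ is a real function $f$ of the record. Its *bias* is $\max_\rho|\mathbb E_\rho f-\mathrm{Tr}(O\rho)|$.

**Theorem 3.1 (Fixed-State Guarantees).** *There are absolute constants $K_0,n_0$ such that the following hold for every $n\ge n_0$.*

1. *The list has length $K\le K_0$. The states $\zeta_j$ and $\Xi$ are prepared exactly by explicit circuits of size $\mathrm{poly}(n)$ and depth $O(\log n)$.*
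2. *Every observable $O$ has an estimator $f_O$ with bias at most $2^{-n/10}\|O_0\|_2$ that satisfies, for all $j,x,z$,*
$$\big|f_O(j,x,z)-\mathrm{Tr}(O)/d\big|\le10\,\|O_0\|_2 .$$

**Corollary 3.2 (Sample Complexity).** *Let $n\ge n_0$, and consider $M$ observables whose traceless parts have squared Hilbert–Schmidt norm at most $B$. Take*
$$N\ge\frac{200B}{\gamma^2}\ln\frac{2M}\delta$$
*independent records of any state $\rho$. With probability at least $1-\delta$, for each of these observables $O$ the empirical mean of $f_O$ is within $\gamma+2^{-n/10}\sqrt B$ of $\mathrm{Tr}(O\rho)$.*

**Theorem 3.3 (Lower Bounds).**

1. *Fix $K$ and $L\ge1$, and let $n$ be sufficiently large. For every distribution on $K$ pure auxiliary states of $n$ qubits, there is a traceless $O$ with $\|O\|_2=1$ such that every estimator bounded by $L$ has bias at least $2^{-n/2-1}$.*
2. *Consider a distribution on $K$ pure auxiliary states of $n$ qubits. Suppose that each record $a$ is assigned a Hermitian matrix $\hat\rho_a$, and that $\mathrm{Tr}(O\hat\rho_a)$ has bias at most $\|O\|_2/4$ for every $O$. Then, for some rank-one projector and some input, this estimator has variance at least $2^n/(16K)-2$.*
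3. *Consider a scheme that applies one of $K<2^{n-1}$ unitaries to the input and measures in the standard basis. There is a traceless $O$ with $\|O\|_2=1$ for which every estimator has bias at least $(2K+2)^{-1/2}$.*

Theorem 3.1 and Corollary 3.2 are proved in Section 4.3, and Theorem 3.3 in Appendix A.

**Remark 1 (Distance from a Design).** The average of our ensemble has rank at most $K$, so the ensemble is almost maximally far even from a $1$-design. The measurement is not informationally complete either. The projectors onto the vectors $\xi^*_{x,z}$ are supported on a common set of at most $dq^2\le d^{3/2}$ matrix entries. Hence all measurement operators together span at most $Kd^{3/2}$ of the $d^2$ dimensions.

**Remark 2 (Imperfect Auxiliary States).** Suppose that the prepared state is within trace distance $\nu$ of $\Xi$. Since $f_O$ ranges over an interval of length $20\|O_0\|_2$, the bias grows by at most $20\nu\|O_0\|_2$. In the same way, corrupting a fraction $\nu$ of the records moves the empirical mean by at most $20\nu\|O_0\|_2$. Neither loss depends on the dimension.

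## 4 Analysis

The analysis rests on two propositions. The first says that the curve state detects the part of a matrix that is well spread in the standard basis.

**Proposition 4.1 (Detection).** *Let $\lambda=10/\sqrt q$ and $0<\Lambda\le1/\lambda$. Let $\Delta$ be Hermitian with $\|\Delta\|_2=1$, and let $\Pi$ project onto the basis vectors $y$ with $|\Delta|_{y,y}\le\Lambda/d$. Then*
$$9\,\|\Delta\|_\xi\ge\|\Pi\Delta\Pi\|_2-\sqrt{5\lambda\Lambda}.$$

The second provides the bases in which we apply the first.

**Proposition 4.2 (Spreading).** *For every $\epsilon>0$ and all sufficiently large $n$, there is an explicit list of $n$-qubit Clifford circuits $C_1,\dots,C_K$ with the following properties. Both $K$ and the depths are bounded in terms of $\epsilon$ alone. For every density matrix $\sigma$, the distributions $p_j(y)=\langle y|C_j\sigma C_j^\dagger|y\rangle$ satisfy*
$$\mathbb E_jH(p_j)\ge(1-\epsilon)n.$$

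### 4.1 The Curve State

Write $\sigma_t=\omega_t^2=(-1)^{\mathrm{tr}(t^{11})}$.

**Lemma 4.3.**

1. *If $T\subseteq\mathbb F_q$ has size $2$, $4$, $6$ or $8$, then $\sum_{t\in T}c(t)\ne0$.*
2. *Let $F$ be a function from $\mathbb F_2^n$ to a Hilbert space, with $\|F(y)\|\le\Lambda$ for all $y$. Then*
$$\mathbb E_x\big\|\mathbb E_tF(x+c(t))-\mathbb E_yF(y)\big\|^2\le\lambda^2\Lambda^2,\qquad \mathbb E_x\big\|\mathbb E_t\,\sigma_tF(x+c(t))\big\|^2\le\lambda^2\Lambda^2 .$$

*Proof.* Suppose that the sum in part 1 vanishes. Then $\sum_{t\in T}t^e=0$ for $e=1,3,5,7$, and by squaring also for $e=2,4,6,8$. The set $T$ has between one and eight nonzero elements, so this contradicts the invertibility of their Vandermonde matrix.

For part 2, let $(u,e)\in\mathbb F_2^n\times\{0,1\}$ be nonzero. Then $\sigma_t^e(-1)^{u\cdot c(t)}=(-1)^{\mathrm{tr}(g(t))}$, where $g$ is a nonzero linear combination of $t,t^3,\dots,t^{11}$. By (3), the mean of this expression has absolute value at most $\lambda$. These means are the Fourier multipliers of the two convolutions in the statement. The only omitted multiplier, $(u,e)=(0,0)$, is removed by subtracting $\mathbb E_yF(y)$. Parseval's identity gives both bounds. ∎

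*Proof of Proposition 4.1.* We first average over $z$, and then over $x$.

**Averaging over $z$.** For a Hermitian matrix $A$, define
$$r^A_x(s,t)=\mathrm{Re}\big(\omega_s\bar\omega_t\,A_{x+c(s),\,x+c(t)}\big),$$
which is symmetric in $s,t$. With $\varepsilon_t=(-1)^{z\cdot c(t)}$ we have
$$\langle\xi^*_{x,z}|\Delta|\xi^*_{x,z}\rangle=\frac1qG_x(z),\qquad G_x(z)=\sum_{s,t}r^\Delta_x(s,t)\,\varepsilon_s\varepsilon_t .$$
Thus $\|\Delta\|_\xi=\frac dq\,\mathbb E_x\mathbb E_z|G_x(z)|$.

The powers $G_x^2$ and $G_x^4$ expand into monomials $\prod_{t\in T}\varepsilon_t$ with $|T|$ even and at most $8$. By Lemma 4.3(1), such a monomial has mean zero unless $T$ is empty. So the second and fourth moments of $G_x$ are the same as for independent signs, and (2) applies. Moreover,
$$\mathbb E_zG_x^2\ge2\sum_{s\ne t}r^\Delta_x(s,t)^2 .$$

Put $\Gamma=\Pi\Delta\Pi$. Replacing $\Delta$ by $\Gamma$ only deletes terms from this sum of squares. Hence
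$$9\|\Delta\|_\xi\ge\mathbb E_x\sqrt{Q(x)},\qquad Q(x)=\frac{2d^2}{q^2}\sum_{s\ne t}r^\Gamma_x(s,t)^2. \tag{5}$$

**Averaging over $x$.** We show that $Q(x)$ is concentrated around $\|\Gamma\|_2^2$. The identity $2(\mathrm{Re}\,w)^2=|w|^2+\mathrm{Re}(w^2)$ gives $Q=Q_1+\mathrm{Re}\,Q_2-Q_3$, where
$$\begin{aligned}
Q_1(x)&=d^2\,\mathbb E_{s,t}\,\big|\Gamma_{x+c(s),x+c(t)}\big|^2,\\
Q_2(x)&=d^2\,\mathbb E_{s,t}\,\sigma_s\sigma_t\big(\Gamma_{x+c(s),x+c(t)}\big)^2,\\
Q_3(x)&=\frac{2d^2}{q^2}\sum_s\big(\Gamma_{x+c(s),x+c(s)}\big)^2 .
\end{aligned}$$
Write $\Delta=|\Delta|^{1/2}J|\Delta|^{1/2}$ with $J$ a Hermitian unitary, and let $a_y=|\Delta|^{1/2}\Pi|y\rangle$. Then
$$\Gamma_{y,y'}=a_y^\dagger Ja_{y'},\qquad\|a_y\|^2\le\Lambda/d .$$
In particular, $0\le Q_3\le2\Lambda^2/q\le\lambda^2\Lambda^2$.

To bound $Q_1$, let $F(y)=d\,a_ya_y^\dagger$. This matrix has Hilbert–Schmidt norm at most $\Lambda$, and
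$$d^2|\Gamma_{y,y'}|^2=\mathrm{Tr}\big(F(y)JF(y')J\big).$$
Its mean $\bar F=|\Delta|^{1/2}\Pi|\Delta|^{1/2}$ satisfies $0\preceq\bar F\preceq|\Delta|$, so $\|\bar F\|_2\le1$. Also $\mathrm{Tr}(\bar FJ\bar FJ)=\|\Gamma\|_2^2$.

Let $E(x)=\mathbb E_tF(x+c(t))-\bar F$. Then $Q_1(x)=\mathrm{Tr}\big((\bar F+E(x))J(\bar F+E(x))J\big)$, and Lemma 4.3(2) gives
$$\mathbb E_x\big|Q_1(x)-\|\Gamma\|_2^2\big|\le\mathbb E_x\big(2\|E(x)\|_2+\|E(x)\|_2^2\big)\le2\lambda\Lambda+\lambda^2\Lambda^2 .$$

To bound $Q_2$, let $F'(y)=d\,a_y\otimes a_y$, a vector of norm at most $\Lambda$. Then $d^2(\Gamma_{y,y'})^2=F'(y)^\dagger(J\otimes J)F'(y')$. Lemma 4.3(2) gives
$$\mathbb E_x|Q_2(x)|\le\mathbb E_x\big\|\mathbb E_t\,\sigma_tF'(x+c(t))\big\|^2\le\lambda^2\Lambda^2 .$$

Since $\lambda\Lambda\le1$, the three bounds together yield $\mathbb E_x\big|Q(x)-\|\Gamma\|_2^2\big|\le5\lambda\Lambda$. Finally,
$$\sqrt{Q(x)}\ge\|\Gamma\|_2-\big|Q(x)-\|\Gamma\|_2^2\big|^{1/2}.$$
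The proposition follows from (5) and Jensen's inequality. ∎

### 4.2 Spreading by Clifford Circuits

We first construct constantly many linear maps that raise the entropy rate of a classical source from $1/3$ to almost $1$. We then alternate these maps with mutually unbiased bases.

**Lemma 4.4.** *For every $\alpha>0$ there are constants $D$ and $\kappa\in(0,1]$ with the following property. For all sufficiently large $\ell$, there is an explicit list $\Psi$ of at most $D$ monotone maps on $[\ell]$ such that, whenever $|A|,|A'|\ge\alpha\ell$,*
$$\mathbb E_{\psi\in\Psi}\,|\psi(A)\cap A'|\ge\kappa\ell .$$

*Proof.* The union of the images of a set $A$ under $\Psi_0$ has size at least $(1+c_0)\min(|A|,\lfloor\ell/2\rfloor)$. Choose $g\ge1$ with $(1+c_0)^{g-1}\alpha\ge1$, and let $\Psi_1$ be the list of all $g$-fold compositions of maps in $\Psi_0$.

Under $\Psi_1$, the images of $A$ cover at least $(1+c_0)\lfloor\ell/2\rfloor$ points, and so do the images of $A'$. For large $\ell$, at least $c_0\ell/2$ points are covered by both. Put $D=D_0^{2g}$. Then some $\psi_1,\psi_2\in\Psi_1$ satisfy $|\psi_1(A)\cap\psi_2(A')|\ge c_0\ell/(2D)$. Take $\Psi$ to be the list of all maps $\psi_2^{-1}\circ\psi_1$, and $\kappa=c_0/(2D^2)$. ∎

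For a monotone map $\psi$ and $V\in\mathbb F_2^\ell$, define $(T_\psi V)_i=V_{\psi(i)}$ if $i$ is in the domain of $\psi$, and $(T_\psi V)_i=0$ otherwise. Monotonicity lets us apply the chain rule to two strings and to their sum in a consistent order.

**Lemma 4.5.** *Let $U,V\in\mathbb F_2^\ell$ and $S$ be jointly distributed random variables with finite ranges. Define the random variables*
$$u_i=\Pr[U_i=1\mid S,U_{<i}],\qquad v_j=\Pr[V_j=1\mid S,V_{<j}].$$
*Let $\psi$ be a monotone map, and set $v_{\psi(i)}=0$ for $i$ outside its domain. Then*
$$H(U+T_\psi V\mid S)\ \ge\ \mathbb E\sum_{i=1}^\ell h(u_i*v_{\psi(i)})-2\ell\left(\frac{I(U;V\mid S)}\ell\right)^{1/4}.$$

*Proof.* Reveal $S$, and then process $i=1,\dots,\ell$ as follows. If $i$ is in the domain of $\psi$, first reveal the remaining bits $V_j$ with $j<\psi(i)$, and then reveal the pair $(U_i,V_{\psi(i)})$. Otherwise reveal $U_i$ alone. Let $\mathcal F_i$ be everything revealed before $U_i$.

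Put $W=U+T_\psi V$ and $w_i=\Pr[W_i=1\mid\mathcal F_i]$. Since $\mathcal F_i$ determines $S$ and $W_{<i}$,
$$H(W\mid S)\ge\sum_i\mathbb E\,h(w_i).$$

Consider the distribution that has the same marginals on $(S,U)$ and $(S,V)$, but makes $U$ and $V$ independent given $S$. The bits of $U$ in $\mathcal F_i$ are exactly $U_{<i}$. For $i$ in the domain of $\psi$, monotonicity ensures that the bits of $V$ in $\mathcal F_i$ are exactly $V_{<\psi(i)}$. So under this distribution, the probability that $W_i=1$ given $\mathcal F_i$ is $u_i*v_{\psi(i)}$.

The relative entropy of the true distribution with respect to this one is $I(U;V\mid S)$. The chain rule, data processing and Pinsker's inequality give
$$\sum_i\mathbb E\,(w_i-u_i*v_{\psi(i)})^2\le I(U;V\mid S).$$
Now apply (4) and Jensen's inequality. ∎

**Lemma 4.6 (Condenser).** *For every $0<\epsilon\le1/12$ there are constants $R\le b$ such that the following holds for all sufficiently large $\ell$. Let $\Psi$ be the list of Lemma 4.4 for $\alpha=\epsilon/2$. Choose distinct indices $i_1,\dots,i_R\in[b]$ uniformly, and choose $\psi_2,\dots,\psi_R\in\Psi$ uniformly and independently. For $Y=(Y^1,\dots,Y^b)\in(\mathbb F_2^\ell)^b$, put*
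$$\pi(Y)=Y^{i_1}+\sum_{r=2}^RT_{\psi_r}Y^{i_r}.$$
*If $Y$ has min-entropy at least $b\ell/3$, then $\mathbb E_\pi H(\pi(Y))\ge(1-3\epsilon)\ell$.*

*Proof.* Let $\beta$ be the minimum of $h(u*v)-h(u)$ subject to $h(u)\le1-\alpha$ and $h(v)\ge\alpha$. By compactness, $\beta>0$. Set
$$\tau=\frac{\epsilon\kappa\beta}{48},\qquad R=\lceil1/\tau\rceil+1,\qquad N_0=\lceil(2/\tau)^4\rceil,\qquad b=100RN_0 .$$
Throughout, entropies are computed over $Y$ with all indices and maps fixed, and are then averaged over those choices.

**Step 1: making the blocks nearly independent.** Let $I_1,\dots,I_b$ be a random ordering of $[b]$, and let
$$g_t=\mathbb E\,H\big(Y^{I_{t+1}}\mid Y^{I_1},\dots,Y^{I_t}\big).$$
This sequence is nonincreasing and lies in $[0,\ell]$. So some $t\in\{0,R,\dots,(N_0-1)R\}$ satisfies $g_t-g_{t+R}\le\ell/N_0$. Fix this $t$, and note that $t+R\le b/100$.

Put $S=(Y^{I_1},\dots,Y^{I_t})$ and $i_r=I_{t+r}$. The tuple $(i_1,\dots,i_R)$ has the distribution in the statement. Define
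$$Z_1=Y^{i_1},\qquad Z_r=Z_{r-1}+T_{\psi_r}Y^{i_r},\qquad e_r=\mathbb E\,H(Z_r\mid S)/\ell .$$
Since $Z_{r-1}$ is a function of $Y^{i_1},\dots,Y^{i_{r-1}}$,
$$\mathbb E\,I(Z_{r-1};Y^{i_r}\mid S)\le g_t-g_{t+r-1}\le\ell/N_0. \tag{6}$$

**Step 2: many blocks remain unpredictable.** Fix $I_1,\dots,I_t$, and let $m$ range over the other indices. Put $v^m_j=\Pr[Y^m_j=1\mid S,Y^m_{<j}]$. Call block $m$ *rich* at a given sample of $Y$ if $\sum_jh(v^m_j)\ge\ell/12$. We claim that, with probability $1-O(b/\ell)$ over $Y$, at least $b/6$ blocks are rich.

Write $p(\cdot)$ for the probability of the sampled value. Except with probability $2^{-\ell}$, we have $p(S)\ge2^{-(t+1)\ell}$, and then $p(Y\mid S)\le2^{-(b/3-t-1)\ell}$. The ratio $\prod_mp(Y^m\mid S)/p(Y\mid S)$ has mean at most $1$, so it exceeds $2^\ell$ with probability at most $2^{-\ell}$. Outside these two events,
$$\sum_m-\log_2p(Y^m\mid S)\ge(b/3-t-2)\ell .$$

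For each $m$, the difference $-\log_2p(Y^m\mid S)-\sum_jh(v^m_j)$ is a sum of $\ell$ martingale differences. Each has variance at most $3$, because $v\log_2^2v<3/2$ on $[0,1]$. By Chebyshev's inequality, all of these sums are at most $\ell/100$ in absolute value, except with probability $O(b/\ell)$. In that case
$$\sum_m\sum_jh(v^m_j)\ge(b/3-t-2-b/100)\ell\ge b\ell/4 .$$
Blocks that are not rich contribute at most $b\ell/12$ in total, and each rich block contributes at most $\ell$. This proves the claim.

**Step 3: each addition gains entropy.** Let $2\le r\le R$. Apply Lemma 4.5 with $U=Z_{r-1}$ and $V=Y^{i_r}$, and average over the indices and maps. By (6) and Jensen's inequality, the error term is at most $2\ell N_0^{-1/4}\le\tau\ell$. Since $\mathbb E\sum_ih(u_i)=e_{r-1}\ell$, we get
$$e_r\ge e_{r-1}-\tau+\frac1\ell\,\mathbb E\sum_i\Big(h\big(u_i*v^{i_r}_{\psi_r(i)}\big)-h(u_i)\Big). \tag{7}$$
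Every summand is nonnegative. So if $e_{r-1}>1-2\epsilon$, then $e_r\ge1-3\epsilon$.

Suppose instead that $e_{r-1}\le1-2\epsilon$. Then $\sum_i(1-h(u_i))\ge\epsilon\ell$ with probability at least $\epsilon$. When this happens, the set $A=\{i:h(u_i)\le1-\alpha\}$ has size at least $\alpha\ell$. For large $\ell$, this event and the event of Step 2 hold together with probability at least $\epsilon/2$.

Both events are determined by $Y$, by $I_1,\dots,I_{t+r-1}$ and by $\psi_2,\dots,\psi_{r-1}$. Fix values of these for which both events hold. The index $i_r$ is still uniform among the unused indices, so its block is rich with probability at least $(b/6-R)/b\ge1/12$. For a rich block, the set $A'=\{j:h(v^{i_r}_j)\ge\alpha\}$ has size at least $(1/12-\alpha)\ell\ge\alpha\ell$.

The map $\psi_r$ is independent of everything chosen so far. By Lemma 4.4, on average at least $\kappa\ell$ indices $i\in A$ have $\psi_r(i)\in A'$. Each of them contributes at least $\beta$ to the sum in (7). The last term of (7) is therefore at least $\frac\epsilon2\cdot\frac1{12}\cdot\kappa\beta=2\tau$.

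In both cases $e_r\ge\min(e_{r-1}+\tau,\,1-3\epsilon)$. Hence $e_R\ge1-3\epsilon$. Since $Z_R=\pi(Y)$ and $H(Z_R)\ge H(Z_R\mid S)$, the lemma follows. ∎

*Proof of Proposition 4.2.* It suffices to obtain the bound $(1-5\epsilon)n$ for every $\epsilon\le1/12$. Take $R$ and $b$ from Lemma 4.6, and choose a constant $a$ with $2^a\ge4/\epsilon$. Put
$$\ell=a\lfloor\epsilon n/(ab)\rfloor,\qquad m=b\ell\le\epsilon n .$$

**One round.** A round acts on $m$ qubits, and its seed is a pair $(g,\pi)$. The index $g\in[2^a]$ selects one of the mutually unbiased bases on $a$ qubits. We apply the corresponding Clifford change of basis to each group of $a$ qubits. We then compute $\pi$ in place, in block $i_1$, using $R-1$ layers of CNOT gates. We call this block the output of the round.

Let $\sigma'$ be any state of the $m$ qubits, and let $Y_g$ be the outcome of measuring it in the $g$-th basis. Let $P_g$ project onto the vectors of that basis whose probability exceeds $2^{-2m/5}$, and let $\delta_g=\mathrm{Tr}(P_g\sigma')$. Each $P_g$ has rank at most $2^{2m/5}$. For $g\ne g'$, unbiasedness gives
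$$\|P_gP_{g'}\|_\infty\le\|P_gP_{g'}\|_2\le2^{2m/5}\,2^{-m/2}=2^{-m/10}.$$
The operator $\sum_gP_g$ has the same norm as the block matrix $(P_gP_{g'})_{g,g'}$. For large $n$ this norm is at most $1+2^{a-m/10}\le2$. Therefore $\mathbb E_g\delta_g\le\epsilon/2$.

If $\delta_g\le1/2$, condition $Y_g$ on avoiding the outcomes of $P_g$. The result has min-entropy at least $2m/5-1\ge m/3$. By Lemma 4.6 and the concavity of entropy,
$$\mathbb E_\pi H(\pi(Y_g))\ge(1-3\epsilon-2\delta_g)\ell .$$
This bound is trivial when $\delta_g>1/2$. So for every $\sigma'$, measuring the output block gives entropy at least $(1-4\epsilon)\ell$ on average over the seed.

**Iteration.** Initially all $n$ qubits are active. While at least $m$ are active, apply a round with a fresh seed to the first $m$ of them, and retire its output block. Fewer than $m\le\epsilon n$ qubits are active at the end.

There are at most $n/\ell=O_\epsilon(1)$ rounds, and each has constant depth and constantly many seeds. Let $C_1,\dots,C_K$ be the circuits given by all sequences of seeds.

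Retired qubits are never acted on again, so we may measure them as soon as they retire. Let $W_i$ be the outcome from round $i$. Given the earlier seeds and the value of $W_{<i}$, the state entering round $i$ does not depend on the seed of that round. Hence $\mathbb E\,H(W_i\mid W_{<i})\ge(1-4\epsilon)\ell$. The chain rule gives
$$\mathbb E_jH(p_j)\ge(1-4\epsilon)(1-\epsilon)n\ge(1-5\epsilon)n. \qquad∎$$

### 4.3 Proof of the Main Theorem

**Theorem 4.7.** *For all sufficiently large $n$, every Hermitian $\Delta$ satisfies*
$$\|\Delta\|_2\le10\,\mathbb E_j\|\Delta\|_{\zeta_j}+2^{-n/10}\|\Delta\|_1 .$$

*Proof.* Normalize so that $\|\Delta\|_2=1$. We may assume that $\|\Delta\|_1\le2^{n/10}$. Put $\Delta_j=C_j\Delta C_j^\dagger$ and $\Lambda=2^{n/9}$. The set
$$E_j=\{y:\ |\Delta_j|_{y,y}>\Lambda/d\}$$
has size at most $d\|\Delta\|_1/\Lambda\le2^{n-n/90}$.

Apply Proposition 4.2 to the density matrix $\sigma=\Delta^2$. Then $p_j(y)$ is the squared norm of row $y$ of $\Delta_j$. Conditioning on whether $y\in E_j$ gives
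$$H(p_j)\le1+n-p_j(E_j)\,n/90 .$$
Thus $\mathbb E_j\,p_j(E_j)\le90(10^{-4}+1/n)\le0.01$ for large $n$.

Let $\Pi_j$ project onto the complement of $E_j$. Deleting the rows and columns in $E_j$ removes squared norm at most $2p_j(E_j)$. Hence
$$\|\Pi_j\Delta_j\Pi_j\|_2\ge\|\Pi_j\Delta_j\Pi_j\|_2^2\ge1-2p_j(E_j).$$
Since $q\ge2^{(n-3)/4}$, we have $\lambda\Lambda\le13\cdot2^{-n/72}$. By (1) and Proposition 4.1, for large $n$,
$$9\,\mathbb E_j\|\Delta\|_{\zeta_j}=9\,\mathbb E_j\|\Delta_j\|_\xi\ge0.98-\sqrt{5\lambda\Lambda}\ge0.9. \qquad∎$$

*Proof of Theorem 3.1.* The bound on $K$ comes from Proposition 4.2. A representation of $\mathbb F_q$ can be found deterministically in polynomial time [Sho90].

To prepare $\xi$, start from the uniform superposition over $t$ and compute $t^3,\dots,t^{11}$ in work registers. This takes constantly many field multiplications. Each consists of $k^2$ bit products followed by a linear map, so it has polynomial size and depth $O(\log n)$. Copy out the remaining bits of $c(t)$, apply a phase gate to $\mathrm{tr}(t^{11})$, and uncompute.

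Applying $C_j^T$ adds constant depth. To prepare $\Xi$, apply these $K$ circuits controlled on the index register, which is fanned out in depth $O(\log n)$ and then restored. This proves part 1.

For part 2, let $\eta=2^{-n/10}$. By Proposition 2.1, the record $a=(j,x,z)$ has probability $\mathrm{Tr}(M_a\rho)$, where
$$M_a=\frac1{Kd}\,X^xZ^z|\zeta_j^*\rangle\langle\zeta_j^*|Z^zX^x .$$
Consider the compact convex set of Hermitian matrices
$$\mathcal C=\Big\{\sum_af(a)M_a+E\ :\ \max_a|f(a)|\le10,\ \ \|E\|_\infty\le\eta\Big\}.$$
For every Hermitian $\Delta$, Theorem 4.7 gives
$$\max_{A\in\mathcal C}\mathrm{Tr}(A\Delta)=10\,\mathbb E_j\|\Delta\|_{\zeta_j}+\eta\|\Delta\|_1\ge\|\Delta\|_2 .$$
By the separating hyperplane theorem, $\mathcal C$ contains the Hilbert–Schmidt unit ball. So we can write
$$O_0=\|O_0\|_2\Big(\sum_af(a)M_a+E\Big)$$
with $f$ and $E$ as in the definition of $\mathcal C$. Define $f_O=\mathrm{Tr}(O)/d+\|O_0\|_2f$. It has the required range, and for every $\rho$,
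$$\big|\mathbb E_\rho f_O-\mathrm{Tr}(O\rho)\big|=\|O_0\|_2\,|\mathrm{Tr}(E\rho)|\le\eta\|O_0\|_2. \qquad∎$$

The conditions on $f$ form a semidefinite program of size $2^{O(n)}$. Its only inputs are $n$ and $O$.

*Proof of Corollary 3.2.* Each estimator ranges over an interval of length at most $20\sqrt B$. By Hoeffding's inequality, its empirical mean deviates from its expectation by more than $\gamma$ with probability at most $2e^{-N\gamma^2/(200B)}$. Take a union bound over the observables and add the bias. ∎

## Appendix A: Lower Bounds

We prove Theorem 3.3. Part 2 adapts [YCZ26, Proposition 2] to biased snapshots. Part 3 is a standard dimension count, as in [HMW13]. In parts 1 and 2, the state $\zeta_j$ is used with probability $w_j$. The record $a=(j,x,z)$ then has measurement operator $M_a=m_a|\phi_a\rangle\langle\phi_a|$, where $m_a=w_j/d$ and $\phi_a=X^xZ^z\zeta_j^*$.

*Proof of part 1.* Let $P_v$, for $v\in\mathbb F_2^{2n}$, be the Hermitian Pauli operators, and put $\chi_j(v)=\sqrt d\,\langle\zeta_j^*|P_v|\zeta_j^*\rangle$. Then $\mathbb E_v\chi_j(v)^2=1$, so at least half of all $v$ satisfy $\sum_j\chi_j(v)^2\le2K$.

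Partition $[-\sqrt{2K},\sqrt{2K}]^K$ into boxes of side at most $\theta=1/(4L)$. Some box contains $(\chi_j(v))_j$ for all $v$ in a set $A$ of nonzero vectors whose density is bounded below in terms of $K$ and $L$.

Choose $s$ with $\sqrt{2K}\,2^{-s/2}\le\theta$. For large $n$, the set $A$ contains an affine subspace $V$ of dimension $s$. Indeed, if $A$ has density $\alpha$, then $A\cap(A+u)$ has density $\alpha^2$ on average over $u$. So it has density at least $\alpha^2/2$ for some $u$ outside any given subspace of bounded dimension. Repeat this step $s$ times.

Let $O=(d2^s)^{-1/2}\sum_{v\in V}P_v$, which is traceless and has $\|O\|_2=1$. Writing $[u,v]$ for the symplectic form,
$$\|O\|_{\zeta_j}=2^{-s/2}\,\mathbb E_{u\in\mathbb F_2^{2n}}\Big|\sum_{v\in V}\chi_j(v)(-1)^{[u,v]}\Big| .$$
On $V$, the function $\chi_j$ is a constant of absolute value at most $\sqrt{2K}$ plus a remainder bounded by $\theta$. We have $\mathbb E_u|\sum_{v\in V}(-1)^{[u,v]}|=1$, so the constant contributes at most $\theta$. By Parseval's identity, the remainder also contributes at most $\theta$. Hence $\|O\|_{\zeta_j}\le1/(2L)$ for every $j$.

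If $|f|\le L$ and $f$ has bias $\eta$, then $\|O-\sum_af(a)M_a\|_\infty\le\eta$. Taking the inner product with $O$ gives
$$1\le L\sum_jw_j\|O\|_{\zeta_j}+\eta\|O\|_1\le\tfrac12+\eta\sqrt d. \qquad∎$$

*Proof of part 2.* For $O=\rho=|\psi\rangle\langle\psi|$, the estimator has mean at least $3/4$. Averaging over Haar random $\psi$ gives
$$\sum_a\big(\mathrm{Tr}(M_a)\mathrm{Tr}(\hat\rho_a)+\mathrm{Tr}(M_a\hat\rho_a)\big)\ge\tfrac34d(d+1).$$
The bias bound for $O=I$ and $\rho=I/d$ shows that the first terms sum to at most $d(1+\sqrt d/4)$. Writing $t_a=\langle\phi_a|\hat\rho_a|\phi_a\rangle$, we obtain $\sum_am_at_a\ge d^2/4$.

There are $Kd^2$ records, and $\sum_am_a=d$. By Cauchy–Schwarz, $\sum_am_at_a^2\ge d^3/16$. So some record has $m_at_a^2\ge d/(16K)$.

For $O=\rho=|\phi_a\rangle\langle\phi_a|$, this record occurs with probability $m_a$ and yields the value $t_a$. The second moment is thus at least $d/(16K)$, while the squared mean is at most $(5/4)^2<2$. ∎

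*Proof of part 3.* The outcome distribution is a linear function of the input with $Kd$ real coordinates. Put $r=K+1\le d/2$, and consider the Hermitian matrices
$$\begin{pmatrix}0&A\\A^\dagger&0\end{pmatrix},\qquad A\in\mathbb C^{r\times(d-r)} .$$
They form a real space of dimension $2r(d-r)>Kd$. So some nonzero $\Delta$ of this form is mapped to zero.

This matrix is traceless and has rank at most $2r$. Scale it so that $\|\Delta\|_1=2$. Then $\Delta=\rho-\rho'$ for two states with the same outcome distribution, and $\|\Delta\|_2\ge2/\sqrt{2r}$. The values of $O=\Delta/\|\Delta\|_2$ on these two states differ by $\|\Delta\|_2$. So the mean of any estimator is off by at least $(2r)^{-1/2}$ on one of them. ∎
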